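\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sM}{\mathsf M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sK}{\mathsf K}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pc}{P_{\rm cyc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Single-Patch Lane Guidance for a Linearized Pedestrian Cyclic
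Corridor: Generic Detectability and Attainable Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers two-lane, bidirectional pedestrian flow on a cycle of
corridors, linearized at a uniform free-flow equilibrium and controlled by
patches in which lane changes are biased. Braun and Bekiaris-Liberis showed that
two patches satisfy the Fattorini--Hautus detectability condition when the lane
pressures differ in some corridor. We prove that one generically placed patch is
enough, for all but countably many values of the exit fraction at one junction,
the equilibrium being kept fixed. The pressure condition is replaced by a weaker
one, which is necessary for detecting all modes. For almost every choice of
arrivals, exit fractions and lane-changing frequency, a single scalar signal
addressed to one walking direction is enough. Exceptional parameters do exist:
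we construct a network that needs four scalar inputs. We then determine the
decay rates that bounded linear feedback through finitely many patches can
achieve; the single patches above achieve all of them. When the characteristic
speeds in each corridor are distinct, the limiting rate is positive for all
corridor lengths if and only if certain explicit damping coefficients are
nonnegative. An example shows that a free-flow equilibrium can satisfy the
detectability condition and yet admit no such stabilizing feedback.
\end{abstract}

\section{Introduction}
Macroscopic crowd models describe pedestrians through densities that obey
balance laws~\cite{hughes}. For corridors walked in both directions,
Appert-Rolland, Degond and Motsch~\cite{adm} introduced a multi-lane model in
which lane changes appear as source terms. Screens or staff can influence these
changes, but only in a few places. It is therefore of interest to know how few
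guided zones are needed, and how fast they can make a disturbance decay.

Braun and Bekiaris-Liberis~\cite{bb} posed the placement problem for a cycle of
two-lane corridors, linearized at a free-flow equilibrium. Their main
result~\cite[Theorem~4.1]{bb} states that, if the two lanes of some corridor
have different pressures, then two generically placed patches in that corridor
satisfy the Fattorini--Hautus (FH) condition. Each patch carries two signals, so
four scalar inputs are used. Their proof observes every solution of a
four-dimensional differential equation, a test that one patch can never
pass~\cite[Section~V]{bb}. They leave open whether the system is stabilizable,
and report a stable spectrum in the free-flow cases they computed. We know of no
other placement result for this model.

The (FH) condition~\cite{fattorini} requires at least as many scalar inputs as
the largest geometric multiplicity of a critical eigenvalue; see, e.g.,
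\cite{bt}. Generic simplicity of eigenvalues is classical for self-adjoint
elliptic operators~\cite{uhlenbeck}, but the present operator is not
self-adjoint and has only finitely many parameters. Moreover, (FH) alone does
not give stabilizability. With finitely many bounded inputs, the dynamics must
already be stable outside a finite-dimensional subspace~\cite{triggiani,jn}. For
one-dimensional hyperbolic systems this is decided by a reduced system, as shown
by Neves, Ribeiro and Lopes~\cite{nrl} and by Lichtner~\cite{lichtner}. Its
stability is the robustness assumption in the feedback design of Braun, Auriol
and Brivadis~\cite{bab}, whose verification is proposed as future work
in~\cite{bb}.

We prove the following for the linearized free-flow system of~\cite{bb}. First,
under a weaker asymmetry assumption on the lanes, one generic patch detects all
modes, except for countably many values of one junction coefficient at fixed
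equilibrium (Theorem~\ref{thm:one}). Second, for almost all parameters, one
scalar input replaces the four of~\cite{bb} (Theorem~\ref{thm:scalar}). Neither
the asymmetry assumption nor the exceptional set can be removed
(Proposition~\ref{prop:sharp}). Third, these actuators attain every decay rate
that bounded linear feedback through finitely many patches can attain
(Theorem~\ref{thm:rate}). For distinct characteristic speeds, we give an
explicit necessary and sufficient condition for the limiting rate to be positive
whatever the corridor lengths (Theorem~\ref{thm:sign}).

The main idea is to cut the cycle at a junction. The inverse of the junction
coefficient then becomes an eigenvalue of a $4\times4$ matrix that is
meromorphic in the spectral parameter $s$, and whose observability can be read
off as $s\to+\infty$. From~\cite{bb} we borrow the treatment of $s=0$ and the
use of analytic zero sets to choose one geometry for all modes.
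Theorem~\ref{thm:rate} applies the classical arguments
of~\cite{triggiani,jn,nrl,lichtner}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:linear} its
linearization. The results are stated and proved in Section~\ref{sec:main} and
evaluated on two examples in Section~\ref{sec:num}. Section~\ref{sec:concl}
concludes, and three lemmas are proved in the Appendix.

\paragraph*{Notation.}
We write $\col$ for stacking, ${}^\top$ for transposition, and
$\mathbf 1_\omega$ for an indicator function. Countable sets may be finite or
empty. A vector $\zeta\in\C^4$ is ordered as
$\col(\zeta_{1,+},\zeta_{1,-},\zeta_{2,+},\zeta_{2,-})$. We also write
$\zeta=(\zeta_+;\zeta_-)$ with $\zeta_\pm=\col(\zeta_{1,\pm},\zeta_{2,\pm})$,
and $\Psi_{++},\Psi_{+-},\Psi_{-+},\Psi_{--}$ for the corresponding blocks of a
$4\times4$ matrix $\Psi$. The lane-difference matrix is $\sC=[-I_2\ \ I_2]$, and
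$\mathsf c$ is its first row.

\section{Pedestrian Model}\label{sec:model}
\subsection{Pedestrian Dynamics}
The model is that of~\cite{bb}. There are $N\ge2$ corridors $(0,L_e)$, indexed
by $e\in\{1,\dots,N\}$ modulo $N$. The density in lane $k\in\{1,2\}$ and
direction $\alpha\in\{+,-\}$ is $\rho_{e,k,\alpha}$. With constants
$V,M_{e,k}>0$, the lane density, pressure and fluxes are
\[
R_{e,k}=\rho_{e,k,+}+\rho_{e,k,-},\qquad P_{e,k}=M_{e,k}R_{e,k},\qquad
f_{e,k,\pm}=\pm\rho_{e,k,\pm}(V-P_{e,k}).
\]
The dynamics are
$\partial_t\rho_{e,k,\alpha}+\partial_xf_{e,k,\alpha}=S_{e,k,\alpha}$, where
\begin{equation}\label{eq:source}
S_{e,2,\alpha}=-S_{e,1,\alpha}
=\lambda_0\chi(R_{e,2})\sigma(d_{e,\alpha})\rho_{e,1,\alpha}
-\lambda_0\chi(R_{e,1})\sigma(-d_{e,\alpha})\rho_{e,2,\alpha}.
\end{equation}
Here $\chi(R)=1-R/\rho^\star$, $\sigma(d)=1/(1+\e^{-d})$ and
$d_{e,\alpha}=(P_{e,1}-P_{e,2}+\eta_{e,\alpha})/\theta$. The lane-changing
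frequency $\lambda_0$ and the sensitivity $\theta$ are positive, and
$\rho^\star>V/(2M_{e,k})$ for all $e,k$.

\subsection{Guidance Zones and Junctions}
A patch is an interval $\omega_{e,j}\subset(0,L_e)$. Finitely many patches act
through
\[
\eta_{e,\alpha}(t,x)=\bar\eta_{e,\alpha}
+\sum_j\mathbf 1_{\omega_{e,j}}(x)\,u_{e,j,\alpha}(t).
\]
At the junction $\cJ_e$ joining corridors $e$ and $e+1$, a fraction
$p_e\in(0,1]$ of the flow continues, the fraction $1-p_e$ exits, and constant
arrivals $\bar g_{e,k,\pm}\ge0$ are added:
\begin{equation}\label{eq:junction}
f_{e+1,k,+}(t,0)=p_ef_{e,k,+}(t,L_e)+\bar g_{e,k,+},\qquad
f_{e,k,-}(t,L_e)=p_ef_{e+1,k,-}(t,0)-\bar g_{e,k,-}.
\end{equation}

\subsection{Equilibria and Assumptions}
\begin{assumption}\label{ass:free}
We have $\Pc:=p_1\cdots p_N<1$. The state $\bar\rho$ is constant in each
corridor, has positive components, satisfies~\eqref{eq:junction}, and has
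pressures $\bar P_{e,k}<V/2$.
\end{assumption}
These are the states described in terms of the arrivals
in~\cite[Assumption~2.1 and Lemma~2.2]{bb}. Since $\sigma(d)/\sigma(-d)=\e^d$,
exactly one nominal guidance $\bar\eta$ makes~\eqref{eq:source} vanish at
$\bar\rho$, and we always use it. Set
\[
m_{e,k,\pm}=M_{e,k}\bar\rho_{e,k,\pm},\quad
m_{e,k}=\col(m_{e,k,+},m_{e,k,-}),\quad
v_{e,k}=V-\bar P_{e,k},\quad \phi_{e,k,\pm}=v_{e,k}\bar\rho_{e,k,\pm}.
\]
Then~\eqref{eq:junction} reads
\begin{equation}\label{eq:arrivals}
\bar g_{e,k,+}=\phi_{e+1,k,+}-p_e\phi_{e,k,+}\ge0,\qquad
\bar g_{e,k,-}=\phi_{e,k,-}-p_e\phi_{e+1,k,-}\ge0 .
\end{equation}
This linear system for $\phi$ is invertible because $\Pc<1$, and
$\bar\rho\mapsto\phi$ is an analytic diffeomorphism in the free-flow range.
Hence $(\bar\rho,p_1,\dots,p_N)$ and $(\bar g,p_1,\dots,p_N)$ are equivalent
analytic coordinates. Neither involves $\lambda_0$ or the lengths.

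To vary $p_j$ \emph{at fixed equilibrium} means to keep $\bar\rho$ and all other
parameters, and to adjust the arrivals at $\cJ_j$ by~\eqref{eq:arrivals}. The
values compatible with Assumption~\ref{ass:free} form an interval
$\mathcal I_j$, which contains the given value and every smaller positive one.

\begin{assumption}\label{ass:asym}
There is a corridor $e_\star$ with $m_{e_\star,1}\ne m_{e_\star,2}$.
\end{assumption}
Assumption~2.3 of~\cite{bb} requires
$\bar P_{e_\star,1}\ne\bar P_{e_\star,2}$, that is, that these two vectors have
different sums. It excludes two identical, equally loaded lanes with opposite
majority directions, a case that Assumption~\ref{ass:asym} allows.

\section{Linearized System}\label{sec:linear}
Assumption~\ref{ass:free} is in force from now on. We drop the indices $e,k$ in
formulas that concern one lane.

\subsection{Linearized Dynamics}
The perturbation $r_e=\rho_e-\bar\rho_e$ satisfies, to first order,
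\begin{equation}\label{eq:lin}
\partial_tr_e+A_e\partial_xr_e=J_er_e+\sum_j\mathbf 1_{\omega_{e,j}}B_eu_{e,j},
\end{equation}
and the fluxes $A_er_e$ satisfy~\eqref{eq:junction} with $\bar g=0$. Here
$A_e=\diag(A_{e,1},A_{e,2})$, and in each lane
\begin{equation}\label{eq:A}
A=\begin{pmatrix}v-m_+&-m_+\\ m_-&m_--v\end{pmatrix},\qquad
A^{-\top}=\frac1{v(v-\bar P)}
\begin{pmatrix}v-m_-&m_-\\ -m_+&m_+-v\end{pmatrix}.
\end{equation}
Note that $v>\bar P=m_++m_-$. As $\sigma(d)+\sigma(-d)=1$, both terms
in~\eqref{eq:source} have the equilibrium value
\[
\gamma_{e,\alpha}=\lambda_0\Bigl(
\frac1{\chi(\bar R_{e,2})\bar\rho_{e,1,\alpha}}
+\frac1{\chi(\bar R_{e,1})\bar\rho_{e,2,\alpha}}\Bigr)^{-1}>0 .
\]
The differential of $S_{e,2,\alpha}$ is $\gamma_{e,\alpha}$ times the
differential of the logarithm of their ratio. With
$c_{e,k}=M_{e,k}/\theta+1/(\rho^\star-\bar R_{e,k})$, this gives
$B_e=\theta^{-1}\sC^\top\diag(\gamma_{e,+},\gamma_{e,-})$ and
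\begin{equation}\label{eq:J}
J_e=\begin{pmatrix}-G_{e,1}&G_{e,2}\\ G_{e,1}&-G_{e,2}\end{pmatrix},\qquad
G=\begin{pmatrix}\gamma_+(c+1/\bar\rho_+)&\gamma_+c\\
\gamma_-c&\gamma_-(c+1/\bar\rho_-)\end{pmatrix}.
\end{equation}
At fixed equilibrium, $A_e,J_e,B_e$ do not depend on the $p_j$, and $J_e$ is
proportional to $\lambda_0$.

Since $\det A=-v(v-\bar P)<0$, the eigenvalues of $A$ are $\nu_+$ and $-\nu_-$
with $\nu_\pm>0$. The trace gives $\nu_+-\nu_-=m_--m_+$, so we may define
\[
\Lambda=v-m_-+\nu_+=v-m_++\nu_-,\quad \tau_\pm=m_\pm/\Lambda,\quad
l_+=\col(1,-\tau_+),\quad l_-=\col(-\tau_-,1).
\]

\begin{lemma}\label{lem:lane}
In each lane, $0<\tau_\pm<1$, $\nu_\pm=v-m_\pm-\tau_\pm m_\mp$ and
$A^\top l_\pm=\pm\nu_\pm l_\pm$. The eigenvectors of $A$ for $\nu_+$ and
$-\nu_-$ are $n_+=\col(1,\tau_-)$ and $n_-=\col(\tau_+,1)$. If
$m_{e,1}\neq m_{e,2}$, then
\begin{enumerate}
\item[(a)] $(\tau_{e,1,+},\tau_{e,1,-})\ne(\tau_{e,2,+},\tau_{e,2,-})$;
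\item[(b)] $H_e:=A_{e,2}^{-\top}-A_{e,1}^{-\top}$ is not diagonal;
\item[(c)] $A_{e,1}^\top$ and $A_{e,2}^\top$ have no common eigenvector with the
same eigenvalue.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lane}.

\subsection{Abstract Formulation}
Write~\eqref{eq:lin} as $\partial_tr=\cA r+\cB U$ on
$\cH=\prod_eL^2(0,L_e;\C^4)$. The operator $\cA$ generates a $C_0$-semigroup
and has compact resolvent~\cite[Section~III-B and Appendix~B]{bb}; see
also~\cite[Appendix~A]{bc}. As its coefficients are real, $\cA$ and $\cA^*$ have
the same countable spectrum. Integration by parts shows that
$\ker(sI-\cA^*)$ consists of the solutions of
\begin{equation}\label{eq:adj}
z_e'=\sM_e(s)z_e,\qquad z_{e+1}(0)=T(p_e)z_e(L_e),
\end{equation}
where $\sM_e(s)=A_e^{-\top}(sI-J_e^\top)$ and $T(p)=\diag(p^{-1},p,p^{-1},p)$.
When a single lane is considered, $T(p)$ means $\diag(p^{-1},p)$.
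By~\eqref{eq:J}, $J_e^\top$ vanishes on $\ker\sC$, so
\begin{equation}\label{eq:equal}
\sM_e(s)\col(w,w)=s\col(A_{e,1}^{-\top}w,A_{e,2}^{-\top}w),\qquad
\sC\sM_e(s)\col(w,w)=sH_ew .
\end{equation}
Moreover, $\cB^*z=0$ if and only if $\int_{\omega_{e,j}}\sC z_e\dd x=0$ for every
patch. If a patch carries only the signal $u_{e,j,+}$, then $\mathsf c$ replaces
$\sC$. For $d_c\ge0$, the detectability condition is
\begin{equation}\tag{FH}\label{eq:FH}
\ker(sI-\cA^*)\cap\ker\cB^*=\{0\}\qquad\text{whenever }\Re s\ge-d_c .
\end{equation}
We call the system \emph{stabilizable with rate $d_c$} if there is a bounded
real linear feedback $U=\mathcal Kr$ for which the semigroup generated by
$\cA+\cB\mathcal K$ has growth bound less than $-d_c$.

\subsection{High-Frequency System}
Let $J_e^0=\sum\Pi J_e\Pi$, the sum running over the spectral projections $\Pi$
of $A_e$. Let $\sM_e^0(s)=A_e^{-\top}(sI-(J_e^0)^\top)$, and define
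\begin{equation}\label{eq:dstar}
\begin{gathered}
D_0(s)=\det\bigl(T(p_N)\e^{L_N\sM_N^0(s)}\cdots T(p_1)\e^{L_1\sM_1^0(s)}-I\bigr),\\
d^\star=-\sup\{\Re s:D_0(s)=0\}.
\end{gathered}
\end{equation}
As $J_e^0$ commutes with $A_e$, the function $D_0$ is a finite linear
combination of exponentials $\e^{ts}$ with $t$ real. Its zeros are eigenvalues
of a bounded perturbation of $\cA^*$, so their real parts are bounded above.
Thus $D_0\not\equiv0$ and $d^\star\in(-\infty,+\infty]$.

\begin{lemma}\label{lem:hf}
Let $d\in\R$. If $d<d^\star$, the resolvent of $\cA$ exists and is uniformly
bounded on the part of $\{\Re s\ge-d\}$ outside some disc. If $d>d^\star$, then
$\cA$ has infinitely many eigenvalues with $\Re s>-d$.
\end{lemma}
This is a version of the estimates of~\cite{nrl,lichtner} for the present
network. A proof is given in Appendix~\ref{app:hf}.

Define the damping coefficients
$\beta_\pm=l_\pm^\top Gn_\pm/(l_\pm^\top n_\pm)$. Since
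$\tau_+/\bar\rho_+=\tau_-/\bar\rho_-$,
\begin{equation}\label{eq:beta}
\beta_\pm=\frac1{1-\tau_+\tau_-}\Bigl[
\frac{\gamma_\pm-\tau_\pm^2\gamma_\mp}{\bar\rho_\pm}
+c\,(1+\tau_\mp)(\gamma_\pm-\tau_\pm\gamma_\mp)\Bigr].
\end{equation}
If $A_e$ has four distinct eigenvalues, or if $\lambda_0=0$, the equation
$z'=\sM_e^0(s)z$ splits into one equation for each lane:
\begin{equation}\label{eq:red}
w=\psi_+l_++\psi_-l_-,\qquad
\psi_\pm'=\pm\frac{s+\beta_\pm}{\nu_\pm}\,\psi_\pm .
\end{equation}
For a fixed lane, put $q_e(w)=\phi_{e,+}|w_+|^2-\phi_{e,-}|w_-|^2$. Because
$\phi_+\tau_-=\phi_-\tau_+$, we have
$q=(1-\tau_+\tau_-)(\phi_+|\psi_+|^2-\phi_-|\psi_-|^2)$. Hence,
along~\eqref{eq:red},
\begin{equation}\label{eq:qcorr}
\frac{\mathrm d}{\mathrm dx}\,q(w)=2(1-\tau_+\tau_-)\sum_{\alpha=\pm}
\frac{\phi_\alpha}{\nu_\alpha}(\Re s+\beta_\alpha)|\psi_\alpha|^2 .
\end{equation}
At a junction, \eqref{eq:arrivals} gives
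$p_e^{-2}\phi_{e+1,+}\ge p_e^{-1}\phi_{e,+}$ and
$p_e^2\phi_{e+1,-}\le p_e\phi_{e,-}$. Therefore
\begin{equation}\label{eq:qjun}
q_{e+1}(T(p_e)w)-q_e(w)\ge
(1-p_e)\bigl(\phi_{e,+}|w_+|^2+\phi_{e,-}|w_-|^2\bigr).
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{One Guidance Patch}
We cut the cycle at $\cJ_N$ and write $p=p_N$. The matrix
\[
\Psi(s)=\e^{L_N\sM_N(s)}T(p_{N-1})\cdots T(p_1)\e^{L_1\sM_1(s)}
\]
sends $z_1(0)$ to $z_N(L_N)$. It is entire in $s$ and independent of $p$. Define
\[
\sE(s)\zeta=\bigl((\Psi(s)\zeta)_+;\zeta_-\bigr),\qquad
\sF(s)\zeta=\bigl(\zeta_+;(\Psi(s)\zeta)_-\bigr).
\]
By~\eqref{eq:adj}, the map $z\mapsto z_1(0)$ identifies $\ker(sI-\cA^*)$ with
\begin{equation}\label{eq:pencil}
E_s(p):=\ker\bigl(\Psi(s)-T(p)^{-1}\bigr)=\ker\bigl(\sE(s)-p\,\sF(s)\bigr).
\end{equation}
By~\eqref{eq:equal}, we also have
\begin{equation}\label{eq:zero}
\Psi(0)\zeta=T(p_1\cdots p_{N-1})\zeta\qquad\text{for }\zeta\in\ker\sC .
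\end{equation}

\begin{lemma}\label{lem:limit}
Let $\Theta_-=\diag(\tau_{1,1,-},\tau_{1,2,-})$ and
$\Theta_+=\diag(\tau_{N,1,+},\tau_{N,2,+})$. For large real $s$, the matrix
$\sE(s)$ is invertible. With $\sK=\sF\sE^{-1}$, for every $\xi\in\C^4$ and as
$s\to+\infty$,
\[
\sE(s)^{-1}\xi\to(-\Theta_-\xi_-;\xi_-),\qquad
\sK(s)\xi\to\sK_\infty\xi:=(-\Theta_-\xi_-;-\Theta_+\xi_+).
\]
\end{lemma}
The proof is in Appendix~\ref{app:limit}.

\begin{theorem}[One patch is generically sufficient for \eqref{eq:FH}]
\label{thm:one}
Let Assumptions~\ref{ass:free} and~\ref{ass:asym} hold. Put $j=e_\star-1$ if
$\tau_{e_\star,1,-}\ne\tau_{e_\star,2,-}$, and $j=e_\star$ otherwise. Let $p_j$
vary at fixed equilibrium. Then, for all but countably many
$p_j\in\mathcal I_j$, the single patch
\[
\omega_{e_\star,1}=(a,a+\ell)
\]
satisfies~\eqref{eq:FH} for every $d_c$, provided that $(a,\ell)$ belongs to a
residual subset of full measure of
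$\Omega=\{a>0,\ \ell>0,\ a+\ell<L_{e_\star}\}$, which may depend on $p_j$.
For every $p_j\in\mathcal I_j$, some three patches in corridor $e_\star$
satisfy~\eqref{eq:FH} for every $d_c$.
\end{theorem}

\begin{proof}
Reversing the orientation of the cycle preserves the model, and exchanges the
signs $\pm$ and the two ends of each corridor. By Lemma~\ref{lem:lane}(a), we
may thus assume that $e_\star=1$, $j=N$ and $\tau_{1,1,-}\ne\tau_{1,2,-}$. Write
$H=H_1$, with entries $H_{ik}$, and set
\[
\cG_s(a,\ell)=\int_a^{a+\ell}\sC\,\e^{x\sM_1(s)}\dd x\in\C^{2\times4}.
\]
We have to make $\cG_s(a,\ell)$ injective on $E_s(p)$ for all $s\in\C$. Call
$(s,p)$ \emph{visible} if $\cG_s(0,\ell)$ is injective on $E_s(p)$ for some
$\ell>0$.

\smallskip\noindent\emph{Step 1: $\sC z_1\not\equiv0$ for every adjoint
eigenfunction $z$.}
Suppose that $z$ solves~\eqref{eq:adj} and $z_1=\col(w,w)$. If $s\ne0$,
then~\eqref{eq:equal} gives $w'=sA_{1,1}^{-\top}w=sA_{1,2}^{-\top}w$. The span
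of the values of $w$ is therefore invariant under both matrices, and they
coincide on it. By Lemma~\ref{lem:lane}(c), this span is $\{0\}$. If $s=0$,
then~\eqref{eq:zero} gives $z_1(0)=T(\Pc)z_1(0)$, and $\Pc<1$. In both cases
$z_1(0)=0$, so $z=0$. In particular, $(s,p)$ is visible whenever
$\dim E_s(p)\le1$.

\smallskip\noindent\emph{Step 2: there is a countable set $\mathcal Z\subset\C$,
independent of $p$, such that $\sC$ is injective on $E_s(p)$ for all
$s\notin\mathcal Z$.}
Consider the Kalman matrix
\[
\mathcal O(s)=\col\bigl(\sC\,\sE(s)^{-1}\sK(s)^i\bigr)_{i=0}^3,
\]
which is meromorphic on $\C$ and has a limit as $s\to+\infty$ by
Lemma~\ref{lem:limit}. An eigenvector $\xi$ of $\sK_\infty$ has $\xi_-\ne0$,
since $\Theta_+$ is invertible. Its limiting output is
\begin{equation}\label{eq:output}
\sC(-\Theta_-\xi_-;\xi_-)=
\col\bigl(\tau_{1,1,-}\xi_{1,-}-\tau_{1,2,-}\xi_{2,-},\ \xi_{2,-}-\xi_{1,-}\bigr),
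\end{equation}
which is nonzero because $\tau_{1,1,-}\ne\tau_{1,2,-}$. By the
finite-dimensional Hautus test, the limit of $\mathcal O$ has rank four. Some
$4\times4$ minor of $\mathcal O$ is therefore a nonzero meromorphic function.
Let $\mathcal Z$ consist of its zeros and those of $\det\sE$.

Take $s\notin\mathcal Z$ and $\zeta\in E_s(p)$ with $\sC\zeta=0$.
By~\eqref{eq:pencil}, $\xi=\sE(s)\zeta$ satisfies $\sK(s)\xi=p^{-1}\xi$. Hence
$\mathcal O(s)\xi=0$, and $\zeta=0$. Since $\ell^{-1}\cG_s(0,\ell)\to\sC$ as
$\ell\to0$, every pair $(s,p)$ with $s\notin\mathcal Z$ is visible.

\smallskip\noindent\emph{Step 3: for fixed $s$, the pair $(s,p)$ is visible for
all but finitely many $p\in\mathcal I_N$.}
By Step~1, we may assume that $\dim E_s(p)\ge2$ for infinitely many $p$. The
$3\times3$ minors of $\Psi(s)-T(p)^{-1}$ are Laurent polynomials in $p$, so they
vanish for all $p\ne0$. For large $p$ the block $\Psi_{++}-pI$ is invertible,
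and its Schur complement must be zero:
\[
\Psi_{--}-p^{-1}I+\Psi_{-+}(pI-\Psi_{++})^{-1}\Psi_{+-}=0 .
\]
The coefficients of $1$, $p^{-1}$ and $p^{-2}$ give $\Psi_{--}=0$,
$\Psi_{-+}\Psi_{+-}=I$ and $\Psi_{-+}\Psi_{++}\Psi_{+-}=0$. Thus
\begin{equation}\label{eq:anti}
\Psi_{++}(s)=\Psi_{--}(s)=0,\qquad \Psi_{-+}(s)=\Psi_{+-}(s)^{-1},
\end{equation}
and $E_s(p)=\{(\Psi_{+-}y;py):y\in\C^2\}$ for every $p\neq0$.
By~\eqref{eq:zero}, $s\ne0$.

Write $\cG_s(0,\ell)\zeta=\cG_+\zeta_++\cG_-\zeta_-$. By~\eqref{eq:equal},
$\cG_s(0,\ell)$ sends $\col(1,0,1,0)$ to
$\frac12s\ell^2H\col(1,0)+O(\ell^3)$, and it sends $\col(0,0,1,0)$ to
$\ell\col(1,0)+O(\ell^2)$. Together with the same computation for the negative
direction, this yields
\[
\det\cG_+=-\tfrac12sH_{21}\ell^3+O(\ell^4),\qquad
\det\cG_-=\tfrac12sH_{12}\ell^3+O(\ell^4).
\]
By Lemma~\ref{lem:lane}(b), we can fix $\ell>0$ for which one of these is
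nonzero. The polynomial $p\mapsto\det(\cG_+\Psi_{+-}+p\,\cG_-)$ has constant
term $\det\cG_+\det\Psi_{+-}$ and $p^2$-coefficient $\det\cG_-$. It therefore
has at most two roots, and $(s,p)$ is visible for every other $p$.

\smallskip\noindent\emph{Step 4: choice of the patch.}
For each $s\in\mathcal Z$, discard the finitely many values of $p$ excluded in
Step~3. This removes a countable set. For any remaining $p$, all pairs $(s,p)$
are visible. For each eigenvalue $s$, the Gram determinant of the image of a
basis of $E_s(p)$ under $\cG_s(a,\ell)$ is then a nonzero real-analytic function
on $\R^2$. Its zero set is closed and has measure zero~\cite{mityagin}, so it is
nowhere dense. Removing these countably many sets from $\Omega$ proves the first
assertion.

Finally, let $p$ be arbitrary. Since $\sC$ has rank two, the same argument gives
a first patch for which $\cG_s$ has rank two at every eigenvalue. The undetected
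part of each $E_s(p)$ then has dimension at most two. Pick a nonzero vector in
each nontrivial undetected part. By Step~1 and analyticity, almost every second
patch detects all of these vectors, which leaves dimension at most one. A third
patch, chosen in the same way, leaves nothing.
\end{proof}

\subsection{One Scalar Input}
We now guide only the pedestrians who walk in the positive direction, so that
$u_{e_\star,1,-}=0$ and $U=u_{e_\star,1,+}$ is scalar. We use the conditions
\begin{equation}\label{eq:gen}
\begin{gathered}
\tau_{e_\star-1,1,+}\tau_{e_\star,1,-}\ne\tau_{e_\star-1,2,+}\tau_{e_\star,2,-},
\qquad (A_{e_\star,1}^{-1})_{11}\ne(A_{e_\star,2}^{-1})_{11},\\
\kappa:=\sum_eL_e\tr A_e^{-1}\ne0 .
\end{gathered}
\end{equation}

\begin{theorem}[One scalar input is generically sufficient for \eqref{eq:FH}]
\label{thm:scalar}
Let Assumption~\ref{ass:free} hold, and let $e_\star$ satisfy~\eqref{eq:gen}.
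For all but countably many $\lambda_0>0$, and then for all but countably many
$p_{e_\star-1}\in\mathcal I_{e_\star-1}$, the following property holds.
\begin{quote}
{\rm(S)} Every eigenvalue of $\cA^*$ has geometric multiplicity one. For every
$a\in(0,L_{e_\star})$ and all but countably many $\ell\in(0,L_{e_\star}-a)$, the
scalar input on $(a,a+\ell)$ satisfies~\eqref{eq:FH} for every $d_c$.
\end{quote}
Moreover, fix $N,V,\rho^\star,\theta$, the $M_{e,k}$, the $L_e$, and any
corridor $e_\star$. Then {\rm(S)} holds on a residual subset of full measure of
the open set of parameters $(\bar g,p_1,\dots,p_N,\lambda_0)$ that satisfy
Assumption~\ref{ass:free} with all $\bar g_{e,k,\alpha}>0$ and all $p_e<1$.
\end{theorem}

\begin{proof}
Take $e_\star=1$, write $H=H_1$, and let
$\mathcal N_s=\bigcap_{i=0}^3\ker(\mathsf c\,\sM_1(s)^i)$. This is the space of
vectors $\zeta$ with $\mathsf c\,\e^{x\sM_1(s)}\zeta\equiv0$. It is enough to
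prove that
\begin{equation}\label{eq:star}
\dim E_s(p)\le1\quad\text{and}\quad E_s(p)\cap\mathcal N_s=\{0\}
\qquad\text{for all }s\in\C .
\end{equation}
Indeed, for each of the countably many eigenlines,
$\ell\mapsto\int_a^{a+\ell}\mathsf c\,z_1\dd x$ is then a nonzero entire
function, which has countably many zeros.

If $\xi$ is an eigenvector of $\sK_\infty$, then $\xi_-$ is an eigenvector of
$\Theta_+\Theta_-$. By the first condition in~\eqref{eq:gen}, exactly one entry
of $\xi_-$ is nonzero, so the first entry of~\eqref{eq:output} is nonzero.
Step~2 above therefore applies with $\mathsf c$ in place of $\sC$. Outside a
countable set of $s$ that is independent of $p$, the row $\mathsf c$ is
injective on $E_s(p)$, and both conditions in~\eqref{eq:star} hold. It remains
to show that, for each fixed $s$, they fail for only finitely many $p$.

Suppose that $E_s(p)\cap\mathcal N_s\ne\{0\}$ for infinitely many $p$. The
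maximal minors of the restriction of $\sE(s)-p\,\sF(s)$ to $\mathcal N_s$ are
polynomials in $p$, so they also vanish at $p=0$. We obtain a nonzero
$\zeta\in\mathcal N_s$ with $\zeta_-=0$ and $(\Psi(s)\zeta)_+=0$. Since
$\mathsf c\,\zeta=0$, we may take $\zeta=\col(1,0,1,0)$. Then $s\ne0$
by~\eqref{eq:zero}, while $0=\mathsf c\,\sM_1(s)\zeta=sH_{11}$
by~\eqref{eq:equal}. This contradicts the second condition in~\eqref{eq:gen}.

If $\dim E_s(p)\ge2$ for infinitely many $p$, then~\eqref{eq:anti} holds, as in
Step~3. We show that, for all but countably many $\lambda_0$, no $s$
satisfies~\eqref{eq:anti}. That relation implies $\det\Psi(s)=1$. On the other
hand,
\[
\det\Psi(s)=\exp\sum_eL_e\tr\sM_e(s)=\exp(\kappa s-\kappa'\lambda_0),
\]
with $\kappa'$ independent of $s$ and $\lambda_0$. Hence
$s=s_n(\lambda_0):=(2\pi in+\kappa'\lambda_0)/\kappa$ for some integer $n$. The
block $\Psi_{++}$, evaluated with frequency $\lambda_0$ at $s_n(\lambda_0)$, is
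an entire function of $\lambda_0$. At $\lambda_0=0$ the lanes decouple,
$\beta_\pm=0$ and $\Re s_n=0$. By~\eqref{eq:qcorr} and~\eqref{eq:qjun}, the
solution in lane~1 that starts from $w=\col(1,0)$ keeps $q>0$ up to the end of
corridor $N$. Thus $w_+\ne0$ there, and $\Psi_{++}\ne0$. For each $n$, the block
therefore vanishes for only countably many $\lambda_0$. This proves the first
assertion.

For the second, use the coordinates $(\bar\rho,p_1,\dots,p_N,\lambda_0)$. The
three quantities required to be nonzero in~\eqref{eq:gen} are analytic on the
convex set of positive free-flow densities. None vanishes identically, as one
sees by varying $m_{1,1}$ alone: $\tau_{1,1,-}\to0$ as $m_{1,1,-}\to0$, and
$(A^{-1})_{11}$ and $\tr A^{-1}$ are nonconstant by~\eqref{eq:A}.
So~\eqref{eq:gen} holds for almost every $\bar\rho$. Failure
of~\eqref{eq:star} at a given $s$ is a drop in rank, hence a closed condition on
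the parameters and $s$ jointly. The set of parameters at which~\eqref{eq:star}
fails is thus a countable union of compact sets. It has measure zero by the
first part and Fubini's theorem, so each of these compact sets is nowhere dense.
Both properties are preserved by the change of coordinates.
\end{proof}

\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
{\rm(a)} If Assumption~\ref{ass:free} holds and Assumption~\ref{ass:asym} fails,
then for large $d_c$ no family of patches satisfies~\eqref{eq:FH}.

{\rm(b)} There is a network satisfying Assumption~\ref{ass:free}, with
$\bar P_{e,1}\ne\bar P_{e,2}$ for all $e$, for which $\cA^*$ has an eigenvalue
of geometric multiplicity four. For large $d_c$, condition~\eqref{eq:FH} then
requires four scalar inputs, hence two patches.
\end{proposition}

\begin{proof}
(a) We have $A_{e,1}=A_{e,2}$ for all $e$. Let
\[
\Phi(s)=T(p_N)\e^{sL_NA_{N,1}^{-\top}}\cdots T(p_1)\e^{sL_1A_{1,1}^{-\top}},
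\qquad \delta=\tr\Phi-1-\det\Phi=-\det(\Phi-I).
\]
By~\eqref{eq:equal}, a zero of $\delta$ gives an adjoint eigenfunction of the
form $\col(w,w)$ in every corridor, which no patch detects. We show that
$\delta$ has a zero. Put $t_+=\sum_eL_e(A_{e,1}^{-1})_{11}$ and
$t_-=-\sum_eL_e(A_{e,1}^{-1})_{22}$, both positive by~\eqref{eq:A}. Since the
$T(p_e)$ are diagonal, $\Phi'(0)$ has diagonal entries $t_+/\Pc$ and
$-\Pc t_-$. Also $\det\Phi(s)=\e^{s(t_+-t_-)}$. Hence
\[
\delta(0)=\frac{(1-\Pc)^2}{\Pc},\qquad
\frac{\delta'(0)}{\delta(0)}=\frac{t_++\Pc t_-}{1-\Pc}>t_+ .
\]
If $\delta$ had no zero, Hadamard's factorization theorem would give
$\delta(s)=\delta(0)\e^{ts}$ with $t>t_+$. However, $\nu_-<v-m_-$ by
Lemma~\ref{lem:lane}, so $1/\nu_+<(v-m_-)/(\nu_+\nu_-)=(A^{-1})_{11}$. It
follows that $\delta(s)=O(\e^{t_+s})$ as $s\to+\infty$, a contradiction.

(b) Take $V=\rho^\star=\theta=M_{e,k}=L_e=1$, $p_e=p<1$, and
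$\bar\rho_{e,k,\pm}=P_k/2$ with $P_k\in(0,\frac12)$. The
arrivals~\eqref{eq:arrivals} are positive. For real $s$, let
$\Xi=T(p)\e^{\sM_1(s)}$. It suffices to arrange that $\Xi^N=I$.

Conjugation by the permutation that exchanges the two directions turns
$\sM_1(s)$ into $-\sM_1(s)$ and $T(p)$ into $T(p)^{-1}$. Hence $\det\Xi=1$, and
$\Xi$ is similar to $\Xi^{-1}$. Consequently
$\det(\mu I-\Xi)=\mu^2Q(\mu+\mu^{-1})$, where $Q$ is a real monic quadratic
whose coefficients are analytic in $(s,P_2,\lambda_0)$. In a general lane, the
matrix of $T(p)$ in the basis $(l_+,l_-)$ is
\begin{equation}\label{eq:Tchar}
\frac1{1-\tau_+\tau_-}
\begin{pmatrix}p^{-1}-p\tau_+\tau_-&-\tau_-(p^{-1}-p)\\
\tau_+(p^{-1}-p)&p-p^{-1}\tau_+\tau_-\end{pmatrix}.
\end{equation}
At $\lambda_0=0$, the roots of $Q$ are therefore the lane traces $t(s,P_1)$ and
$t(s,P_2)$, where
\[
t(s,P)=\frac{(p^{-1}-p\tau^2)\e^{s/\nu}-(p^{-1}\tau^2-p)\e^{-s/\nu}}{1-\tau^2},
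\quad \nu=\sqrt{(1-P)(1-2P)},\quad \tau=\frac{P}{2-3P+2\nu}.
\]
Fix $P_1$, and fix $p<\tau(P_1)$. Then $t(\cdot,P_1)$ has positive derivative,
tends to $-\infty$ at $-\infty$, and equals $p+p^{-1}$ at $0$. It thus vanishes
at some $s_0<0$. As $P\to\frac12$, we have $\nu\to0$, $\tau\to1$ and
$t(s_0,P)\to-\infty$, so the analytic function $t(s_0,\cdot)$ is not constant.
Choose $P_2^0\ne P_1$ near $P_1$ with $0<|t(s_0,P_2^0)|<2$ and
$\partial_Pt(s_0,P_2^0)\ne0$.

Near $(s_0,P_2^0,0)$, the roots $x_1,x_2$ of $Q$ are distinct, analytic, and in
$(-2,2)$. Their Jacobian with respect to $(s,P_2)$ is triangular and invertible
at that point, hence invertible nearby. For a fixed small $\lambda_0>0$, the
pair $(x_1,x_2)$ thus covers an open set. We can therefore choose $(s,P_2)$,
with $P_2\ne P_1$, such that $x_k=2\cos(2\pi j_k/N)$ for integers $j_1,j_2$ and
$N\ge2$. The eigenvalues of $\Xi$ are then four distinct $N$th roots of unity,
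and $\Xi^N=I$.
\end{proof}

By part~(a) and the last assertion of Theorem~\ref{thm:one},
Assumption~\ref{ass:asym} is necessary and sufficient for all modes to be
detectable by finitely many patches. By part~(b), the number two
in~\cite[Theorem~4.1]{bb} cannot be lowered without excluding some parameters.

\subsection{Attainable Decay Rates}
\begin{theorem}[The limiting rate is $d^\star$]\label{thm:rate}
Let Assumption~\ref{ass:free} hold, let $d_c\ge0$, and consider finitely many
patches, each with one or two signals. The system is stabilizable with rate
$d_c$ if and only if $d_c<d^\star$ and~\eqref{eq:FH} holds. In particular, the
single patch of Theorem~\ref{thm:one} and the scalar input of
Theorem~\ref{thm:scalar} attain every rate that any finite family of patches
attains in the same network.
\end{theorem}

\begin{proof}
Suppose that $\cA+\cB\mathcal K$ has growth bound less than $-d$ for some
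$d>d_c$. A nonzero vector in $\ker(sI-\cA^*)\cap\ker\cB^*$ is an eigenvector of
$(\cA+\cB\mathcal K)^*$, so~\eqref{eq:FH} holds. A compact perturbation of a
generator does not change the essential growth bound, and a closed half-plane
strictly to the right of that bound contains finitely many spectral
points~\cite[Proposition~IV.2.12 and Corollary~IV.2.11]{en}. As
$\cB\mathcal K$ has finite rank, $\cA$ has finitely many eigenvalues with
$\Re s\ge-d$. Lemma~\ref{lem:hf} gives $d^\star\ge d>d_c$.

Conversely, let $d_c<d^\star$ and assume~\eqref{eq:FH}. By Lemma~\ref{lem:hf},
finitely many eigenvalues satisfy $\Re s\ge-d_c$. Their Riesz projection
$\mathcal P$ is real and has finite rank. The resolvent of the restriction of
$\cA$ to $\ker\mathcal P$ exists on all of $\{\Re s\ge-d_c\}$, and it is bounded
there by Lemma~\ref{lem:hf}. By the Gearhart--Pr\"uss
theorem~\cite[Theorem~V.1.11]{en}, this implies, in a Hilbert space, that the
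restriction has growth bound less than $-d_c$. Condition~\eqref{eq:FH} is the
Hautus controllability test for the finite-dimensional pair
$(\cA|_{\mathcal P\cH},\mathcal P\cB)$. Pole placement gives a real gain
$\mathcal K_0$ that moves all its eigenvalues into $\Re s<-d_c$. With
$\mathcal K=\mathcal K_0\mathcal P$, the closed loop is block triangular with
bounded coupling, and both diagonal blocks have growth bound less than $-d_c$.
\end{proof}

The inequality $d^\star>0$ is the spectral form of the robustness assumption
of~\cite{bab}. We now relate it to the model parameters through
$\beta_{\min}=\min_{e,k,\alpha}\beta_{e,k,\alpha}$, which at fixed equilibrium
depends neither on the lengths nor on the $p_e$.

\begin{theorem}[Bounds on $d^\star$]\label{thm:sign}
Let Assumption~\ref{ass:free} hold, and let each $A_e$ have four distinct
eigenvalues.
\begin{enumerate}
\item[(a)] We have $d^\star>\beta_{\min}$.
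\item[(b)] If $\beta_{\min}$ is attained in corridor $e$, then
$d^\star\to\beta_{\min}$ as $L_e\to\infty$, all other parameters being fixed.
\item[(c)] If $\bar\rho_e$ and $M_{e,k}$ do not depend on $e$, then for all $k$
and $\alpha$,
\[
d^\star\le\beta_{k,\alpha}+\nu_{k,\alpha}\frac{\sum_e\log h_{e,k}}{\sum_eL_e},
\qquad
h_{e,k}=\frac{p_e^{-1}-p_e\tau_{k,+}\tau_{k,-}}{1-\tau_{k,+}\tau_{k,-}} .
\]
\end{enumerate}
By {\rm(a)} and {\rm(b)}, $d^\star>0$ for all corridor lengths if and only if
$\beta_{\min}\ge0$.
\end{theorem}

\begin{proof}
The zeros of $D_0$ are the $s$ for which, in one of the lanes, \eqref{eq:red}
has a nonzero solution satisfying all junction conditions. For a fixed lane,
write
\[
X_e=\e^{-(s+\beta_{e,+})L_e/\nu_{e,+}},\qquad
Y_e=\e^{-(s+\beta_{e,-})L_e/\nu_{e,-}},
\]
so that $\psi_{e,+}(0)=X_e\psi_{e,+}(L_e)$ and
$\psi_{e,-}(L_e)=Y_e\psi_{e,-}(0)$.

(a) Otherwise there are zeros $s_n$, all in the same lane, with bounded real
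parts and $\liminf\Re s_n\ge-\beta_{\min}$. Choose $e$ with $p_e<1$, and
normalize the solutions by $|w_e(L_e)|=1$. They are uniformly bounded on the
network, since the growth of $|\psi_\pm|$ in~\eqref{eq:red} depends only on
$\Re s$. By~\eqref{eq:qcorr}, the increment of $q$ along each corridor is at
least $-o(1)$. By~\eqref{eq:qjun}, its increment is nonnegative at each
junction, and at least a positive constant at $\cJ_e$. The increments around the
cycle sum to zero, which is a contradiction for large $n$.

(b) After reversing the orientation if necessary, we have
$\beta_{\min}=\beta_{e,k,+}$. Put $s_0=-\beta_{\min}$. Let $W(s)$ be the
transfer matrix in lane $k$ from the end of corridor $e$, around the cycle, to
its beginning, written in the basis $(l_+,l_-)$ of corridor $e$. It does not
depend on $L_e$, and $\det W(s_0)>0$. At $s=s_0$ the form $q$ is nondecreasing
by~\eqref{eq:qcorr} and~\eqref{eq:qjun}. Since $q_e(l_+)>0>q_e(l_-)$, it follows
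that $W_{11}(s_0)\ne0$. The zeros belonging to this lane are those of
\[
X_e\det\bigl(W\diag(X_e^{-1},Y_e)-I\bigr)=X_e+Y_e\det W-W_{11}-W_{22}X_eY_e .
\]
Substitute $s=s_0+\mu/L_e$. As $L_e\to\infty$, this function converges locally
uniformly in $\mu$ to
\[
-W_{11}(s_0)+\e^{-\mu/\nu_+}
+\epsilon\,\e^{-\mu/\nu_-}\bigl(\det W(s_0)-W_{22}(s_0)\e^{-\mu/\nu_+}\bigr),
\]
where $\epsilon=1$ if $\beta_{e,k,-}=\beta_{\min}$, and $\epsilon=0$ otherwise.
The constant term is nonzero. The coefficient of $\e^{-\mu/\nu_+}$ is at least
one, even if $\nu_+=\nu_-$. The limit is thus not a single exponential, so it
has a zero by Hadamard's theorem. By Hurwitz's theorem, $D_0$ has a zero
$s_0+O(1/L_e)$. Together with~(a), this proves~(b).

(c) Fix $k$ and write $h_e=h_{e,k}$. The matrix~\eqref{eq:Tchar} for $p=p_e$ has
determinant one, upper left entry $h_e>0$, upper right entry $-b_e\le0$, and
lower left entry $b_e'\ge0$. In the unknowns $\xi_e=\psi_{e,+}(L_e)$ and
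$\zeta_e=\psi_{e,-}(0)$, the junction conditions are equivalent to
\[
h_e\xi_e=X_{e+1}\xi_{e+1}+b_eY_e\zeta_e,\qquad
h_e\zeta_{e+1}=b_e'X_{e+1}\xi_{e+1}+Y_e\zeta_e .
\]
Thus $(\xi,\zeta)$ is a fixed vector of a matrix that is entrywise nonnegative
for real $s$ and tends to zero as $s\to+\infty$. Its graph contains two cycles,
with weights $\prod_eX_e/h_e$ and $\prod_eY_e/h_e$. When $-s$ equals the claimed
bound, one of these weights is one, so the spectral radius is at least one. By
continuity, it equals one at some $s$ that is at least as large. By the
Perron--Frobenius theorem the matrix has a nonzero fixed vector there, so
$D_0(s)=0$.
\end{proof}

By~\eqref{eq:beta}, $\beta_{\min}>0$ as soon as
$\tau_{e,k,+}\le\gamma_{e,+}/\gamma_{e,-}\le1/\tau_{e,k,-}$ for all $e$ and $k$.
In physical terms, it is enough that the two walking directions have comparable
lane-exchange flows at equilibrium.

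\section{Numerical Examples}\label{sec:num}
The values below are rounded evaluations of the closed formulas of
Section~\ref{sec:linear}. No discretization is involved.

We first take the data of~\cite[Section~V]{bb}: $N=5$, $\sum_eL_e=50$, $V=1.5$,
$\rho^\star=6$, $M_{e,1}=0.2$, $M_{e,2}=0.3$, $\lambda_0=0.35$, $\theta=1$,
$p_e=0.67$ and $\bar g_e=\col(0.5,0.01,0.01,0.5)$. Then
$\gamma_+\approx0.00773$, $\gamma_-\approx0.00631$, and
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(k,\alpha)$&$\bar\rho_{k,\alpha}$&$\nu_{k,\alpha}$&$\tau_{k,\alpha}$&$\beta_{k,\alpha}$\\
\midrule
$(1,+)$&1.209&1.011&0.107&0.0092\\
$(1,-)$&0.024&1.248&0.002&0.264\\
$(2,+)$&0.028&1.054&0.005&0.277\\
$(2,-)$&1.423&0.635&0.253&0.0064\\
\bottomrule
\end{tabular}
\end{center}
With $h_{e,2}\approx1.494$, the bound of Theorem~\ref{thm:sign}(c) for $(2,-)$
is about $0.032$, so
\[
0.006<d^\star<0.033 .
\]
This agrees with the high-frequency eigenvalue $-0.032+1.997i$ computed
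in~\cite{bb}. The network is thus exponentially stabilizable, but the rate
$d_c=0.1$ prescribed there is not attainable by bounded feedback through any
finite number of patches. Conditions~\eqref{eq:gen} hold: the products
$\tau_+\tau_-$ are about $0.0002$ and $0.0013$, the entries $(A^{-1})_{11}$ are
about $0.989$ and $0.952$, and $\tr A_e^{-1}\approx-0.44$. We do not decide
whether the exact values $\lambda_0=0.35$ and $p_e=0.67$ are exceptional. After
an arbitrarily small change of $\lambda_0$ and of one $p_e$, if one is needed, a
single scalar input attains every rate below $d^\star$.

For the second example, keep $N$, the lengths, $\rho^\star$, $\lambda_0$,
$\theta$ and $p_e$. Take $V=1.4$, $M_{e,k}=0.3$ and
$\bar\rho_e=\col(1,1,0.01,1)$, with arrivals given by~\eqref{eq:arrivals}. The
pressures $0.6$ and $0.303$ are distinct and below $V/2$, so two patches
satisfy~\eqref{eq:FH} by~\cite[Theorem~4.1]{bb}. In lane~1 we have
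$\nu_\pm=0.4$, $\tau_\pm=1/3$ and $c=0.55$. In lane~2, $\nu_+\approx1.09$ and
$\nu_-\approx0.80$. With $\gamma_+\approx0.00231$ and $\gamma_-\approx0.1295$,
we obtain
\[
\beta_{1,+}\approx-0.0473,\qquad h_{e,1}\approx1.595,\qquad d^\star<-0.028 .
\]
By Lemma~\ref{lem:hf}, this free-flow equilibrium has infinitely many
eigenvalues with $\Re s>0.028$. By Theorem~\ref{thm:rate}, no bounded linear
feedback through finitely many patches stabilizes its linearization.

\section{Conclusions and Future Works}\label{sec:concl}
For the linearized cyclic corridor in free flow, one scalar guidance signal on a
generic patch detects all modes for almost all parameters, whereas four signals
are needed for some parameters. Once all modes are detected, further patches do
not enlarge the range of decay rates attainable by bounded feedback. That range
is set by $d^\star$, which can be negative when the two walking directions have
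very different lane-exchange flows. We have not treated the nonlinear closed
loop, congested equilibria, or the size of the gains that a single patch
requires. It would also be of interest to know whether guidance with a freely
varying spatial profile can exceed $d^\star$.

\appendix
\section{Proof of Lemma~\ref{lem:lane}}\label{app:lane}
Since $v>\bar P$, we have $\Lambda>v-m_\mp>m_\pm$, so $0<\tau_\pm<1$. Each of
the four eigenvector relations is a $2\times2$ system of rank one, and one of
its two equations is the nontrivial identity $\Lambda\tau_+=m_+$ or
$\Lambda\tau_-=m_-$. All four therefore hold. The other equation for $l_\pm$ is
$\nu_\pm=v-m_\pm-\tau_\pm m_\mp$.

(a) Inserting this expression for $\nu_+$ into the definition of $\Lambda$ gives
$2v=\Lambda(1+\tau_+)(1+\tau_-)$. Hence
\[
V=v+\bar P=\Lambda\bigl[\tfrac12(1+\tau_+)(1+\tau_-)+\tau_++\tau_-\bigr].
\]
So $(\tau_+,\tau_-)$ determines $\Lambda$, and therefore $m$.

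(b) If $H_e$ is diagonal, \eqref{eq:A} shows that the vector
$m/(v(v-\bar P))$ is the same in both lanes. The sum of its entries is
$\bar P/((V-\bar P)(V-2\bar P))$, which is strictly increasing on $(0,V/2)$. The
pressures are thus equal, and then $m_{e,1}=m_{e,2}$.

(c) Let $b=m_{e,1}-m_{e,2}$, $\iota=\col(1,1)$ and $\Sigma=\diag(1,-1)$.
By~\eqref{eq:A},
\[
A_{e,2}^\top-A_{e,1}^\top=\bigl((b^\top\iota)I+\iota\,b^\top\bigr)\Sigma .
\]
A common eigenvector $l$ with the same eigenvalue satisfies
$(b^\top\iota)\Sigma l+(b^\top\Sigma l)\iota=0$. The vector $\Sigma l$ is a
multiple of $\col(1,\tau_+)$ or $\col(\tau_-,1)$, so it is independent of
$\iota$. Hence $b^\top\iota=b^\top\Sigma l=0$, and $b=0$.\qed

\section{Proof of Lemma~\ref{lem:hf}}\label{app:hf}
Write $\sM_e(s)=sA_e^{-\top}+Z$ and $\sM_e^0(s)=sA_e^{-\top}+Z^0$. With respect
to the eigenspaces of $A_e^{-\top}$, the diagonal blocks of $Z-Z^0$ vanish. So
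there is a matrix $X$ with $XA_e^{-\top}-A_e^{-\top}X=Z-Z^0$, and
\[
(I+X/s)^{-1}\sM_e(s)(I+X/s)=\sM_e^0(s)+O(1/|s|).
\]
The matrices $\e^{x\sM_e^0(s)}$ are bounded for $|x|\le L_e$ and $s$ in any
vertical strip. Gronwall's inequality gives
$\e^{x\sM_e(s)}=\e^{x\sM_e^0(s)}+O(1/|s|)$ there. Therefore
\begin{equation}\label{eq:DD0}
D(s):=\det\bigl(T(p_N)\Psi(s)-I\bigr)=D_0(s)+O(1/|s|)
\end{equation}
as $|s|\to\infty$ in vertical strips. The zeros of $D$ are the eigenvalues of
$\cA^*$, hence of $\cA$.

Let $d<d^\star$. We claim that $|D_0|$ has a positive lower bound on every strip
$-d\le\Re s\le d'$. Otherwise $D_0(x_n+iy_n)\to0$ with $x_n\to x\ge-d$. Along a
subsequence, $D_0(\cdot+iy_n)$ converges locally uniformly to an exponential sum
whose coefficients have the same moduli as those of $D_0$. This limit is not
identically zero, and it vanishes at $x$. By Hurwitz's theorem, $D_0$ has zeros
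with real parts tending to $x>-d^\star$, which is impossible. By the claim
and~\eqref{eq:DD0}, $(T(p_N)\Psi(s)-I)^{-1}$ is bounded for large $|s|$ in the
strip. Solving $(sI-\cA^*)z=g$ by variation of constants around the cycle then
bounds the resolvent of $\cA^*$ there, and so that of $\cA$. For $d'$ large, the
Hille--Yosida estimate covers $\Re s\ge d'$.

Let $d>d^\star$, and take a zero $s_0$ of $D_0$ with $\Re s_0>-d$. By
Dirichlet's simultaneous approximation theorem, there are $y_n\to\infty$ such
that $D_0(\cdot+iy_n)\to D_0$ locally uniformly. By~\eqref{eq:DD0},
$D(\cdot+iy_n)\to D_0$ as well. Hurwitz's theorem gives zeros $s_n$ of $D$ with
$s_n-iy_n\to s_0$.\qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
Let $\mathcal V_e^\pm\subset\C^4$ be spanned by $\col(l_{e,1,\pm},0)$ and
$\col(0,l_{e,2,\pm})$. These are the positive and negative spectral subspaces of
$A_e^{-\top}$. As $s\to+\infty$, $\sM_e(s)/s\to A_e^{-\top}$. Integrate the
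resolvent of $\sM_e(s)/s$ over fixed contours in the right and left half-planes.
This shows that the corresponding spectral projections $\Pi_e^\pm(s)$ converge
to those of $A_e^{-\top}$, and that
\[
\e^{L_e\sM_e(s)}\Pi_e^-(s)\to0,\qquad \e^{-L_e\sM_e(s)}\Pi_e^+(s)\to0 .
\]
For large $s$, every solution of $z_e'=\sM_e(s)z_e$ can be written uniquely as
\[
z_e(x)=\e^{x\sM_e(s)}\Pi_e^-(s)y_e^-+\e^{(x-L_e)\sM_e(s)}\Pi_e^+(s)y_e^+,
\qquad y_e^\pm\in\mathcal V_e^\pm .
\]
Then $z_e(0)=y_e^-$ and $z_e(L_e)=y_e^+$, up to errors
$o(1)(|y_e^-|+|y_e^+|)$.

The equation $\sE(s)z_1(0)=\xi$ amounts to the junction conditions at
$\cJ_1,\dots,\cJ_{N-1}$, together with $z_N(L_N)_+=\xi_+$ and $z_1(0)_-=\xi_-$.
This is a square linear system for the $y_e^\pm$. Its matrix converges to that
of
\[
y_{e+1}^-=T(p_e)y_e^+\quad(1\le e<N),\qquad (y_N^+)_+=\xi_+,\qquad
(y_1^-)_-=\xi_- .
\]
In lane $k$, the vectors $\col(-\tau_{e+1,k,-},1)$ and
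$\col(p_e^{-1},-p_e\tau_{e,k,+})$ are independent, because
$p_e^2\tau_{e,k,+}\tau_{e+1,k,-}<1$. The first group of equations thus gives
$y_e^+=y_{e+1}^-=0$ for $e<N$. The last two give
$y_N^+=(\xi_+;-\Theta_+\xi_+)$ and $y_1^-=(-\Theta_-\xi_-;\xi_-)$. The limiting
system is therefore invertible. So is the system for large $s$, and its solution
satisfies $z_1(0)\to(-\Theta_-\xi_-;\xi_-)$ and
$z_N(L_N)\to(\xi_+;-\Theta_+\xi_+)$. Since
$\sK(s)\xi=(z_1(0)_+;z_N(L_N)_-)$, the lemma follows.\qed

\begin{thebibliography}{99}
\bibitem{adm} C.~Appert-Rolland, P.~Degond, and S.~Motsch. Two-way multi-lane
traffic model for pedestrians in corridors. \emph{Netw. Heterog. Media},
6(3):351--381, 2011.
\bibitem{bt} M.~Badra and T.~Takahashi. On the Fattorini criterion for
approximate controllability and stabilizability of parabolic systems.
\emph{ESAIM Control Optim. Calc. Var.}, 20(3):924--956, 2014.
\bibitem{bc} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary
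Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{bab} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of 1D linear
hyperbolic balance laws by integral difference control and application to
networks stabilization. arXiv:2607.21060, 2026.
\bibitem{bb} A.~Braun and N.~Bekiaris-Liberis. Localized lane guidance for a
bidirectional pedestrian cyclic corridor: Equilibria and generic actuator
placement. arXiv:2611.03013, 2026.
\bibitem{en} K.-J.~Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear
Evolution Equations}. Springer, 2000.
\bibitem{fattorini} H.~O.~Fattorini. Some remarks on complete controllability.
\emph{SIAM J. Control}, 4(4):686--694, 1966.
\bibitem{hughes} R.~L.~Hughes. A continuum theory for the flow of pedestrians.
\emph{Transp. Res. Part B}, 36(6):507--535, 2002.
\bibitem{jn} C.~A.~Jacobson and C.~N.~Nett. Linear state-space systems in
infinite-dimensional space: The role and characterization of joint
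stabilizability/detectability. \emph{IEEE Trans. Automat. Control},
33(6):541--549, 1988.
\bibitem{lichtner} M.~Lichtner. Spectral mapping theorem for linear hyperbolic
systems. \emph{Proc. Amer. Math. Soc.}, 136(6):2091--2101, 2008.
\bibitem{mityagin} B.~S.~Mityagin. The zero set of a real analytic function.
\emph{Math. Notes}, 107:529--530, 2020.
\bibitem{nrl} A.~F.~Neves, H.~de~S.~Ribeiro, and O.~Lopes. On the spectrum of
evolution operators generated by hyperbolic systems. \emph{J. Funct. Anal.},
67(3):320--344, 1986.
\bibitem{triggiani} R.~Triggiani. On the stabilizability problem in Banach
space. \emph{J. Math. Anal. Appl.}, 52(3):383--403, 1975.
\bibitem{uhlenbeck} K.~Uhlenbeck. Generic properties of eigenfunctions.
\emph{Amer. J. Math.}, 98(4):1059--1078, 1976.
\end{thebibliography}
\end{document}
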